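# Minimax Estimation Rates for Optimal Transport Maps to the Barycenter: The Price of Model Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the optimal transport maps from $K$ distributions on $\mathbb R^p$ to their barycenter. For a model of entropy $H$ and distributions satisfying a Poincaré inequality of order $\alpha\in[0,1]$, the known statistical error is $(H/n)^{1/(2-\alpha)}$ for fixed $K$. We show that this is polynomially suboptimal for every $\alpha<1$. The same estimator achieves $(H^\theta/n)^{1/(2-\alpha)}$ with $\theta=(1-4(1-\alpha)/p)_+$, and does better still for large $H$. In particular, model complexity costs nothing when $p<4(1-\alpha)$. A matching lower bound determines the optimal rate jointly in $n$, $H$, $K$ and the Poincaré constant for all $p\ge2$. These statements hold up to constants, except for a logarithmic factor when $p=4$ or $p=4(1-\alpha)$.

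## 1 Introduction

Fair regression (Chzhen et al., 2020) and texture mixing (Rabin et al., 2012) both move several distributions onto a common one at least cost. For measures $\nu_1,\dots,\nu_K$ on $\mathbb R^p$ and positive weights $\lambda_i$ of total one, the common distribution is the barycenter

$$\bar\nu=\operatorname*{argmin}_\mu\sum_{i=1}^K\lambda_iW_2^2(\nu_i,\mu),$$

where $W_2$ is the quadratic Wasserstein distance. What must be learned from data are the optimal maps from each $\nu_i$ to $\bar\nu$.

Anonymous (2026) analyzed an estimator that minimizes an empirical potential over a class of Lipschitz maps. Suppose the class has covering entropy $H$ and the measures satisfy a Poincaré inequality of order $\alpha$. Their main theorem bounds the squared error in terms of an approximation error and a statistical term of order

$$(H/\tilde n)^{1/(2-\alpha)},\tag{1}$$

where $\tilde n$ is an effective sample size. For a model with $D$ parameters, $H$ is $D$ times a power of $\ln\tilde n$. Lower bounds and adaptive estimation were left open.

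**Our contributions** We find the optimal replacement for Eq. (1).

- We prove a faster rate for the same estimator, with no additional assumption on the measures or the class (Thm. 1). The gain is a power of $H/K$ for every $\alpha<1$. For large classes there is a polynomial gain at $\alpha=1$ too.
- We prove a matching lower bound over all estimators (Thm. 2). For equal weights and sample sizes, its constant is independent of $K$.
- We show that validation selects the model without knowledge of $\alpha$ or of the approximation error (Cor. 1).

## 2 Related Work

**Optimal transport map estimation between two probability measures** The analysis of empirical potential minimizers through stability and localization is due to Hütter & Rigollet (2021). Under the usual Poincaré inequality, Divol et al. (2025) obtain $n^{-2/(2+\gamma)}\vee n^{-1/\gamma}$, up to logarithms, for potentials of entropy $\epsilon^{-\gamma}$. With $\gamma=p/2$, this is the two-measure counterpart of our upper bound at $\alpha=1$, $H=\infty$. They also note matching lower bounds for the rates $n^{-1}$ and $n^{-2/p}$.

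Without the Poincaré inequality, slow rates were obtained by Vacher & Vialard (2021), Ding et al. (2024) and Li et al. (2025). The rate $n^{-1/2}\vee n^{-2/p}$, which we find at $\alpha=0$, $H=\infty$, is familiar from cost estimation (Chizat et al., 2020). To our knowledge, the exponent $\theta$ and its optimality are new even for two measures.

**Estimation of optimal transport maps to the barycenter** The closest work is Anonymous (2026). We take from it the setting, the estimator, the stability inequality and the idea of truncating potentials. Fukuchi (2025) treats the real line, and Portales et al. (2025) treat discrete supports. Li, Zhu & Chen (2026) estimate the barycenter itself, assuming densities bounded above and below.

## 3 Problem Formulation and Preliminaries

**Notation** We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed centered ball, $u^*$ for the convex conjugate, and $\sharp$ for pushforward. Unless stated otherwise, $C,c>0$ depend only on $(p,\alpha)$ and may change between lines.

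**Problem formulation** Let $K\ge2$. Each $\nu_i$ has a finite second moment and vanishes on sets of Hausdorff dimension at most $p-1$. Then $\bar\nu$ and the optimal maps $T_\nu=(T_{\nu,1},\dots,T_{\nu,K})$ exist and are unique (Agueh & Carlier, 2011). We observe independent points $X_{ij}\sim\nu_i$, $j\le n_i$. The loss of a tuple $T$ is $\|T-T_\nu\|_\nu^2$, and we set

$$\|T\|_\nu^2=\sum_i\lambda_i\int|T_i|^2d\nu_i,\qquad \tilde n=\min_i\frac{n_i}{\lambda_i},\qquad n=\frac{\tilde n}K,\qquad \Xi_R=\sum_i\lambda_i\int_{|x|>R}|x|^2d\nu_i.$$

The design is *balanced* if $\lambda_i=1/K$ and all $n_i$ are equal. In that case $n_i=n$.

## 4 Main Result

We recall the two assumptions of Anonymous (2026) before stating the rates.

**Poincaré inequality** The first is a weak Poincaré inequality of the kind studied by Liggett (1991) and Röckner & Wang (2001).

**Definition 1.** *A measure $\mu$ satisfies the Poincaré inequality of order $\alpha\in[0,1]$ with constant $C_\alpha$ if all locally Lipschitz $f\in L^2(\mu)$ obey*

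$$\mathbb V_\mu[f]\le C_\alpha\Big(\int|\nabla f|^2d\mu\Big)^{\alpha}\|f\|_{L^\infty(\mu)}^{2(1-\alpha)}.$$

Let $\mathcal Q$ be the set of measures as in Section 3 with this property. For $\alpha=0$ and $C_0\ge1$, the property is automatic.

**Potential approximation error of transport maps** The second assumption concerns only the model.

**Definition 2.** *For $R,L\ge1$, an $(R,L)$-class is a nonempty set $\mathcal T$ of $K$-tuples of continuous bijective gradient maps of $\mathbb R^p$ such that, for all $T\in\mathcal T$ and all $i,x,y$,*

*(a) $\sum_i\lambda_iT_i^{-1}(x)=x$;*

*(b) $|T_i^{-1}(0)|\le R$;*

*(c) $0\le\langle T_i(x)-T_i(y),x-y\rangle\le L|x-y|^2$.*

*The class has entropy at most $H\in[1,\infty]$ at scale $\epsilon\ge0$ if at most $e^H$ closed $\epsilon$-balls for the seminorm $(\sum_i\lambda_i\sup_{B_R}|T_i|^2)^{1/2}$ cover it.*

The choice $H=\infty$, $\epsilon=0$ is always allowed. The classes of Anonymous (2026) are those with $H\le(1+o(1))D\ln^\beta(1/\epsilon)$ as $\epsilon\to0$.

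Let $u[T_i]$ be the convex function with gradient $T_i$ and minimum $0$. The potential error of $T$ and the approximation error of $\mathcal T$ are

$$\mathcal E(T)=\sum_i\lambda_i\int\big(u[T_i](x)-\langle x,T_{\nu,i}(x)\rangle\big)d\nu_i+\frac12\int|y|^2d\bar\nu,\qquad A=\inf_{T\in\mathcal T}\mathcal E(T).$$

By the Fenchel–Young equality, $\mathcal E(T)$ is the quantity $\Phi(T)-\Phi_\nu$ of Anonymous (2026), written without reference to optimal potentials. If $T_\nu\in\mathcal T$, then $A=0$ by Lem. 1 below.

**Convergence rate of transport map estimation to the barycenter** Put

$$d=\frac{H\wedge\tilde n}K,\qquad \Gamma=\frac{C_\alpha}{R^{2\alpha}}\vee\Big(\frac dn\Big)^{1-\alpha}.$$

Define

$$r_N(z)=\min\left\{\Big(\Gamma(z\vee1)^{-\frac{4(1-\alpha)}p}\frac zN\Big)^{\frac1{2-\alpha}},\ (z\vee1)^{-\frac2p}\sqrt{\frac zN}\right\},\qquad \psi=\max_{0<z\le d}r_n(z).\tag{2}$$

Call $(p,\alpha)$ *critical* if $p=4$ or $p=4(1-\alpha)$. Set $\psi^*=\psi$ in the noncritical case, and

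$$\psi^*=\min\{\psi\ln^2(e+d),\ (\Gamma d/n)^{1/(2-\alpha)}\}$$

in the critical case. In both cases $\psi\le\psi^*\le(\Gamma H/\tilde n)^{1/(2-\alpha)}$.

**Theorem 1 (Upper bound).** *Let $\mathcal T$ be an $(R,L)$-class with entropy at most $H$ at scale $\epsilon$. Let $T_n$ be the estimator of Eq. (3), with optimization error $\xi$. For all $\nu\in\mathcal Q^K$ and $\eta\in(0,1]$,*

$$\frac1{2L}\mathbb E\|T_n-T_\nu\|_\nu^2\le\mathbb E\,\mathcal E(T_n)\le(1+\eta)A+C\Big(\frac{LR^2}{\eta}\psi^*+R\epsilon+L\Xi_R+\xi\Big).$$

**Theorem 2 (Lower bound).** *Let $p\ge2$, $L>1$, $R\ge1$, $C_\alpha\ge R^{2\alpha}$ and $H\in[1,\infty]$. There is a finite $(R,L)$-class $\mathcal T$ with at most $e^H$ elements such that*

$$\inf_{\hat T}\ \sup_\nu\ \mathbb E\|\hat T-T_\nu\|_\nu^2\ge cR^2\psi.$$

*The infimum is over all estimators. The supremum is over $\nu\in\mathcal Q^K$ supported in $B_R$ with $T_\nu\in\mathcal T$. For balanced designs, $c$ depends only on $(p,\alpha,L)$. For other designs it also depends on the weights.*

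In the setting of Thm. 2 we have $A=\epsilon=\Xi_R=0$, and exact minimization is possible. Thus, for fixed $L$, the optimal statistical term is $R^2\psi$, in the sense used for optimal aggregation rates (Tsybakov, 2003).

To read the rate, take $\Gamma=1$ and $n\ge1$, and let $\theta=(1-4(1-\alpha)/p)_+$. If $H\le K$, then $\psi$ equals Eq. (1). If $z=H/K\ge1$, the two entries of Eq. (2) cross at $n^{p/(p+4)}$, which gives:

| Dimension | Rate $\psi$ |
|---|---|
| $p\le4(1-\alpha)$ | $n^{-1/(2-\alpha)}$ |
| $4(1-\alpha)<p\le4$ | $\min\{(z^\theta/n)^{1/(2-\alpha)},\ n^{-4/(p+4)}\}$ |
| $p>4$ | $\min\{(z^\theta/n)^{1/(2-\alpha)},\ (z^{1-4/p}/n)^{1/2},\ n^{-2/p}\}$ |

Four consequences follow.

1. In this notation, Eq. (1) is $(z/n)^{1/(2-\alpha)}$. We gain at least the factor $z^{(1-\theta)/(2-\alpha)}$, up to the critical logarithm. The terms $R\epsilon$ and $L\Xi_R$ also arise in the earlier analysis, whose hypotheses make them $o(LR^2H/\tilde n)$.
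2. Eq. (1) gives no convergence once $H\ge\tilde n$. Our statistical term tends to zero however large the class is.
3. Suppose $A=O(D^{-\gamma})$, with bounded supports and fixed $K,L,R$. Up to logarithms, the rate improves from $n^{-\gamma/(\gamma(2-\alpha)+1)}$ to $n^{-\gamma/(\gamma(2-\alpha)+\theta)}$ or better. For $p=3$, $\alpha=0$ and $\gamma=1$, this turns $n^{-1/3}$ into $n^{-1/2}$.
4. The exponent $1/(2-\alpha)$ cannot be improved, even for a class of two tuples that contains the truth.

The estimator does not use $\alpha$ or $C_\alpha$, and the class can be chosen from data. Write $\psi^*(H)$ to show the dependence on $H$.

**Corollary 1 (Adaptation).** *Let $\mathcal T_1,\dots,\mathcal T_V$ be $(R,L)$-classes with parameters $(H_v,\epsilon_v)$ and approximation errors $A_v$. Fit each with $\xi=0$. Let $\tilde T$ be the fit with the smallest empirical potential on an independent sample of the same sizes. Then*

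$$\mathbb E\|\tilde T-T_\nu\|_\nu^2\le CL\min_v\big\{A_v+LR^2\psi^*(H_v)+R\epsilon_v\big\}+CL^2\big(R^2\psi^*(1+\ln V)+\Xi_R\big).$$

**Remark 1.** *In the critical cases our bounds differ by at most a factor of order $\ln^2(e+d)$. We do not claim optimality in $L$, or for $p=1$. Unlike those of Anonymous (2026), our constants depend on $p$.*

## 5 Estimator and Analysis

The estimator is any measurable $T_n\in\mathcal T$ satisfying

$$\Phi_n(T_n)\le\inf_{\mathcal T}\Phi_n+\xi,\qquad \Phi_n(T)=\sum_i\frac{\lambda_i}{n_i}\sum_{j\le n_i}u[T_i](X_{ij}).\tag{3}$$

**Overview of the analysis** Eq. (1) results from one union bound over $e^H$ potentials, each treated as having size one. However, the potentials have Lipschitz gradients, so only $\exp(CKh^{-p})$ tuples are distinguishable at accuracy $h^2$. A large class must therefore consist mostly of small perturbations. We apply the Poincaré inequality to every link of a chaining argument, and its supremum-norm factor converts this smallness into a smaller variance. The lower bound places $h^{-p}$ bottlenecks in each measure, tuned so that the resulting estimate is attained.

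### 5.1 Stability

**Lemma 1.** *Every $T$ in an $(R,L)$-class satisfies*

$$\frac1{2L}\|T-T_\nu\|_\nu^2\le\mathcal E(T)\le\frac12\sum_i\int|T_i-T_{\nu,i}|^2d\nu_i.$$

The left inequality is Thm. 3 of Anonymous (2026). Appendix A proves both inequalities.

### 5.2 Potential Error Analysis

For a tuple of functions $f$, let

$$\Delta_nf=\sum_i\lambda_i\Big(\int f_i\,d\nu_i-\frac1{n_i}\sum_jf_i(X_{ij})\Big).$$

Fix $T^\circ\in\mathcal T$, let $\Xi_{R,n}$ be the empirical version of $\Xi_R$, and put

$$M=2LR^2,\qquad Z(T)=\Delta_n(u[T]-u[T^\circ]),\qquad W=8R\epsilon+13L(\Xi_R+\Xi_{R,n}).$$

**Lemma 2.** *There is $C_1\ge1$, depending only on $(p,\alpha)$, with the following property. For each $y\ge\psi\vee(\mathcal E(T^\circ)/M)$, there is a random variable $Y_y\ge0$ such that*

$$\sup_{T\in\mathcal T:\ \mathcal E(T)\le My}Z(T)\le W+Y_y,\qquad(\mathbb EY_y^4)^{1/4}\le C_1M\sqrt{y\psi^*}.$$

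Appendix B proves this lemma. Appendix C deduces Thm. 1 and Cor. 1 by peeling.

### 5.3 Lower Bound Construction

Let $Q=Q_0\cup Q_1$, where $Q_0=[-1,0]\times[0,1]^{p-1}$ and $Q_1=[0,1]^p$. Divide $Q_1$ into $m^p$ cubic cells of side $h=1/m$, with centers $x_k$.

Call a smooth diffeomorphism of $\mathbb R^p$ *cellwise radial* if:

- it is the identity outside the shells $0.05h\le|x-x_k|\le0.35h$; and
- for $t\le h/2$ and unit vectors $\omega$, it sends $x_k+t\omega$ to $x_k+g_k(t)\omega$, where $g_k'>0$.

Such maps have symmetric positive definite Jacobians, so they are gradients of convex functions. They are closed under composition, inversion and convex combination. This makes their barycenters explicit.

Write $\mathrm{Ham}$ for the Hamming distance, and $\mathrm{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

**Lemma 3.** *Let $p\ge2$, $m\ge1$ and $s,\delta\in(0,1]$. Let $\kappa>0$ be small enough, depending only on $p$. There are an absolutely continuous probability measure $P$ on $Q$ and cellwise radial maps $F_\sigma$, $\sigma\in\{0,1\}^{m^p}$, such that, with $P_\sigma=F_\sigma\sharp P$:*

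1. *$\|DF_\sigma-I\|_{\rm op}\le C\kappa$ and $P/2\le P_\sigma\le2P$.*
2. *$\mathrm{Hel}^2(P_\sigma,P_{\sigma'})\le C\kappa^2s\delta^2h^p$ whenever $\mathrm{Ham}(\sigma,\sigma')=1$.*
3. *$\int|F_\sigma-F_{\sigma'}|^2dP\ge c\kappa^2s\delta h^{p+2}\,\mathrm{Ham}(\sigma,\sigma')$.*
4. *Each $P_\sigma$ satisfies Def. 1 with constant $C\big(1+(h^2/\delta)^\alpha s^{1-\alpha}\big)$.*

The loss in item 3 is linear in $\delta$, while the information in item 2 is quadratic. Item 4 shows how much of this discrepancy the Poincaré inequality permits. Appendix D proves the lemma, and Appendix E proves Thm. 2.

## 6 Conclusion

The statistical price of a model for barycenter maps is given by Eq. (2). For $\alpha<1$ it grows more slowly with the entropy than previously known, and when $p<4(1-\alpha)$ it is bounded in the entropy. The critical logarithms, the optimal dependence on $L$, and efficient computation remain open.

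## A Properties of the Potentials and Stability

Let $T$ belong to an $(R,L)$-class and write $u_i=u[T_i]$. By (c), $u_i$ is convex, $T_i$ is $L$-Lipschitz, and

$$u_i(x')\le u_i(x)+\langle T_i(x),x'-x\rangle+\tfrac L2|x'-x|^2\tag{4}$$

(Nesterov, 2004, Thm. 2.1.5). Since $T_i$ is bijective, $u_i^*$ is finite and differentiable, with gradient $T_i^{-1}$. Also $u_i^*(0)=-\min u_i=0$. Hence (a) gives

$$\sum_i\lambda_iu_i^*(y)=\tfrac12|y|^2.\tag{5}$$

*Proof of Lem. 1.* Let $D_i(x,y)=u_i(x)+u_i^*(y)-\langle x,y\rangle$. By Eq. (5) and $T_{\nu,i}\sharp\nu_i=\bar\nu$,

$$\mathcal E(T)=\sum_i\lambda_i\int D_i(x,T_{\nu,i}(x))\,d\nu_i.$$

Take $x'=x+(y-T_i(x))/L$ in $u_i^*(y)\ge\langle x',y\rangle-u_i(x')$ and apply Eq. (4). This gives $D_i(x,y)\ge|y-T_i(x)|^2/(2L)$, and hence the left inequality.

Next, $D_i(x,y)$ is the Bregman divergence of $u_i^*$ at the pair $(y,T_i(x))$. At this pair, the Bregman divergences of $\lambda_1u_1^*,\dots,\lambda_Ku_K^*$ are nonnegative. By Eq. (5), they sum to $\frac12|y-T_i(x)|^2$. Thus $\lambda_iD_i(x,y)\le\frac12|y-T_i(x)|^2$, which gives the right inequality. □

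Define $\varrho(T,T')=\max_i\sup_{B_R}|u[T_i]-u[T_i']|$. The first two items below also appear in Anonymous (2026).

**Lemma 4.** *In an $(R,L)$-class:*

1. *$0\le u[T_i](x)\le2L(|x|\vee R)^2$. In particular, $\varrho\le M$.*
2. *$\sup_{B_R}|u[T_i]-u[T_i']|\le2R\sup_{B_R}|T_i-T_i'|$.*
3. *For $k\ge0$, every subset contains a $\varrho$-net of itself with radius $M4^{-k}$ and at most $\exp(CK2^{kp})$ elements.*

*Proof.* Item 1 follows from (b) and Eq. (4) with base point $T_i^{-1}(0)$.

For item 2, the difference $u[T_i]-u[T_i']$ is nonpositive at $T_i^{-1}(0)$ and nonnegative at $(T_i')^{-1}(0)$. Both points lie in $B_R$. Integrate its gradient along segments from these points.

For item 3, consider $x\mapsto u[T_i](Rx)/M$ on $B_1$. This function and its gradient are bounded by $1$, and the gradient is $1$-Lipschitz. By the Kolmogorov–Tikhomirov theorem, such functions have supremum-norm entropy at most $Ct^{-p/2}$ at radius $t$ (van der Vaart & Wellner, 1996, Thm. 2.7.1). Take $t=4^{-k}/2$ and form the product of $K$ covers. Then choose one point of the subset in each product ball that meets it. □

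## B Analysis of the Localized Process

We use the following form of Bernstein's inequality. Let $\mathcal F$ contain at most $e^t$ tuples, with $t\ge1$. Suppose each satisfies $|f_i|\le B$ and $\sum_i\lambda_i\mathbb V_{\nu_i}[f_i]\le\varsigma^2$. Then

$$\Big(\mathbb E\max_{f\in\mathcal F}|\Delta_nf|^4\Big)^{1/4}\le C\Big(\varsigma\sqrt{t/\tilde n}+Bt/\tilde n\Big).\tag{6}$$

Indeed, $\Delta_nf$ is a sum of independent centered variables bounded by $2B/\tilde n$, with total variance at most $\varsigma^2/\tilde n$. By Bernstein's inequality and a union bound, the maximum exceeds $C(\varsigma\sqrt{(t+x)/\tilde n}+B(t+x)/\tilde n)$ with probability at most $2e^{-x}$. Integrating this tail gives Eq. (6).

*Proof of Lem. 2.*

**Step 1: scales.** For $0<z\le d$,

$$(z\vee1)^{-2/p}\,z/n\le r_n(z).\tag{7}$$

For the second entry of Eq. (2), this follows from $z\le n$. For the first, it is equivalent to $(z\vee1)^{-2\alpha/p}(z/n)^{1-\alpha}\le\Gamma$, which holds by the definition of $\Gamma$.

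Let $J\ge0$ be the largest integer with $2^{Jp}\le d\vee1$. For $0\le k\le J$, put $z_k=d\wedge2^{kp}$. Then $(z_k\vee1)^{-2/p}=4^{-k}$ and $Kz_k\ge1$. Let $a_k,b_k$ be the two entries of $r_n(z_k)$, and let $r_k=a_k\wedge b_k\le\psi$. We claim

$$\sum_{k=0}^J\sqrt{r_k}\le C\sqrt{\psi^*}.\tag{8}$$

This is immediate if $J=0$. Otherwise, $(a_k)$ and $(b_k)$ are geometric, with ratios $2^{(p-4(1-\alpha))/(2-\alpha)}$ and $2^{(p-4)/2}$.

In the noncritical case, neither ratio is one. Split the sum according to which entry attains the minimum. Each part consists of distinct terms of a geometric sequence, all at most $\sqrt\psi$, so it is at most $C\sqrt\psi$.

In the critical case, the sum is at most $(J+1)\sqrt\psi$. Summing the square roots of $r_k\le(\Gamma2^{kp}/n)^{1/(2-\alpha)}$ gives the other bound in the definition of $\psi^*$. This proves Eq. (8).

**Step 2: a chain with truncated links.** Let $\mathcal S=\{T\in\mathcal T:\mathcal E(T)\le My\}$, which contains $T^\circ$. Let $\mathcal N_0=\{T^\circ\}$. For $1\le k\le J$, let $\mathcal N_k\subset\mathcal S$ be a net from Lem. 4(3).

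Assign to each $T\in\mathcal S$ a chain $T^0,\dots,T^{J+1}$ in $\mathcal S$ as follows.

- If $H\le\tilde n$, take $T^{J+1}$ within $2\epsilon$ of $T$, in the seminorm of Def. 2, from a fixed subset of $\mathcal S$ with at most $e^H$ elements.
- If $H>\tilde n$, take $T^{J+1}=T$.
- For $k\le J$, take $T^k\in\mathcal N_k$ with $\varrho(T^k,T^{J+1})\le M4^{-k}$.

Fix a $1$-Lipschitz $C^1$ function $\chi:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$. Put

$$t_k=2M4^{-k},\qquad f_i^k=t_k\,\chi\Big(\frac{u[T_i^{k+1}]-u[T_i^k]}{t_k}\Big),\qquad0\le k\le J.$$

On $B_R$ the truncation is inactive. There, the remainder $g=u[T]-u[T^\circ]-\sum_kf^k$ equals $u[T]-u[T^{J+1}]$. Lem. 4(2) and Cauchy–Schwarz give $\sum_i\lambda_i\sup_{B_R}|g_i|\le4R\epsilon$. Outside $B_R$,

$$|g_i(x)|\le2L|x|^2+\sum_k2t_k\le13L|x|^2.$$

Hence $|\Delta_ng|\le W$, and

$$Z(T)\le W+\sum_{k=0}^J|\Delta_nf^k|.\tag{9}$$

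**Step 3: the Poincaré inequality on each link.** By Lem. 1, $\|T^{k+1}-T^k\|_\nu^2\le8LMy=4M^2y/R^2$. Moreover, $|f_i^k|\le2t_k$ and $|\nabla f_i^k|\le|T_i^{k+1}-T_i^k|$ everywhere. Def. 1 and Jensen's inequality give

$$\sum_i\lambda_i\mathbb V_{\nu_i}[f_i^k]\le\varsigma_k^2:=16M^2\min\big\{\Gamma y^\alpha4^{-2k(1-\alpha)},\ 4^{-2k}\big\}.$$

Since $r_k\le y$,

$$\varsigma_k^2z_k/n=16M^2\min\{y^\alpha a_k^{2-\alpha},\ b_k^2\}\le16M^2yr_k.$$

For $k<J$, the link $f^k$ ranges over at most $\exp(CKz_k)$ tuples. The same holds for $k=J$ when $H\le\tilde n$, because then $H=Kd\le2^pKz_J$. For these links, Eqs. (6) and (7) give

$$\Big(\mathbb E\max_{T\in\mathcal S}|\Delta_nf^k|^4\Big)^{1/4}\le CM\big(\sqrt{yr_k}+4^{-k}z_k/n\big)\le CM\sqrt{yr_k}.$$

If $H>\tilde n$, then $d=n$. In this case Eq. (7) bounds the last link deterministically:

$$|\Delta_nf^J|\le4t_J\le32M(d\vee1)^{-2/p}\le32M\psi\le32M\sqrt{y\psi^*}.$$

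Let $Y_y$ be the sum of the maxima, with the deterministic bound in place of the last one when $H>\tilde n$. Eqs. (8) and (9) and Minkowski's inequality complete the proof. □

## C Proof of the Upper Bound

*Proof of Thm. 1.* The first inequality is Lem. 1. For the second, set

$$\vartheta=\eta/20,\qquad y_0=\mathcal E(T^\circ)/M+C_1^2\psi^*/\vartheta^2,\qquad y_j=2^jy_0.$$

Lem. 2 gives $(\mathbb EY_{y_j}^4)^{1/4}\le2^{j/2}\vartheta My_0$. For any $T\in\mathcal T$, consider the least $j$ with $\mathcal E(T)\le My_j$. This shows that

$$Z(T)-W-\vartheta\mathcal E(T)\le Y_{y_0}+\sum_{j\ge1}(Y_{y_j}-\vartheta My_{j-1})_+.$$

Since $(x-t)_+\le x^4/t^3$ for $x\ge0$ and $t>0$, the right side has expectation at most

$$\vartheta My_0\Big(1+\sum_{j\ge1}2^{2j-3(j-1)}\Big)=9\vartheta My_0.$$

Eq. (3) implies $\mathcal E(T_n)\le\mathcal E(T^\circ)+Z(T_n)+\xi$. Therefore

$$(1-\vartheta)\mathbb E\,\mathcal E(T_n)\le(1+9\vartheta)\mathcal E(T^\circ)+\frac{9C_1^2M\psi^*}\vartheta+8R\epsilon+26L\Xi_R+\xi.$$

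Use $(1+9\vartheta)/(1-\vartheta)\le1+\eta$ and take the infimum over $T^\circ$. □

*Proof of Cor. 1.* Conditionally on the first sample, the fits $T_n^1,\dots,T_n^V$ form an $(R,L)$-class of entropy at most $1+\ln V$ at scale $0$. Thm. 1 with $\eta=1$ yields

$$\mathbb E\,\mathcal E(\tilde T)\le2\min_v\mathbb E\,\mathcal E(T_n^v)+CL\big(R^2\psi^*(1+\ln V)+\Xi_R\big).$$

Apply Thm. 1 to each fit, and then Lem. 1. □

## D Analysis of the Bottleneck Measures

Moving mass across a region of low density is a known obstruction to fast Wasserstein rates (Niles-Weed & Berthet, 2022). To do so with uniformly Lipschitz maps, we use a flow with prescribed flux, in the manner of Moser (1965).

*Proof of Lem. 3.*

**Construction.** Fix smooth radial functions $\varphi,\zeta:\mathbb R^p\to[0,1]$ such that:

- $\varphi=1$ on $\{0.15\le|x|\le0.25\}$, and $\operatorname{supp}\varphi\subset\{0.1\le|x|\le0.3\}$;
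- $\zeta=1$ near $\operatorname{supp}\varphi$, and $\operatorname{supp}\zeta\subset\{0.05\le|x|\le0.35\}$.

Define

$$j(x)=\zeta(x)\frac{x}{|x|^p},\qquad\rho=\frac\delta{\delta+\varphi},\qquad v=(\delta+\varphi)j.$$

Then $\delta/2\le\rho\le1$, and $\|Dv\|_{\rm op}\le C$ uniformly in $\delta$. The field $x/|x|^p$ is divergence-free away from $0$, so $\varphi\operatorname{div}j=0$. Hence

$$\frac{\operatorname{div}(\rho v)}\rho=(\delta+\varphi)\operatorname{div}j=\delta\operatorname{div}j.\tag{10}$$

Let $w=1$ on $Q_0$, and $w(x)=s\rho((x-x_k)/h)$ on cell $k$. Let $P$ have density proportional to $w$; the normalizing constant lies in $[1,2]$. Let $F_\sigma^t$ be the flow of

$$V_\sigma(x)=\sum_k\sigma_k\,h\,v\big((x-x_k)/h\big),$$

and put $F_\sigma=F_\sigma^\kappa$. This map is cellwise radial and preserves each cell.

**Items 1 and 2.** Grönwall's inequality gives $\|DF_\sigma-I\|_{\rm op}\le C\kappa$. By Liouville's formula and Eq. (10),

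$$\Big|\frac d{dt}\ln\big(w(F_\sigma^tx)\det DF_\sigma^t(x)\big)\Big|=\Big|\frac{\operatorname{div}(wV_\sigma)}w(F_\sigma^tx)\Big|\le C\delta.$$

The change-of-variables formula then gives $|\ln(dP_\sigma/dP)|\le C\kappa\delta$. This proves item 1 for small $\kappa$. Flipping $\sigma_k$ changes $P_\sigma$ only on cell $k$, whose $P$-mass is at most $sh^p$. This proves item 2.

**Item 3.** Suppose $\sigma_k=1$ and $\sigma_k'=0$, and assume $\kappa\le0.05$. Where $0.15h\le|x-x_k|\le0.25h$, the field $V_\sigma$ points outward with speed at least $h$. It never points inward. So $F_\sigma$ moves every point with $0.15h\le|x-x_k|\le0.2h$ by at least $\kappa h$, while $F_{\sigma'}$ fixes it. These points have $P$-mass at least $cs\delta h^p$. Sum over the cells where $\sigma$ and $\sigma'$ differ.

**Item 4.** By item 1, it suffices to treat $P$. Let $f$ be locally Lipschitz, and set

$$E=\int_Q|\nabla f|^2w,\qquad S=\sup_Q|f|=\|f\|_{L^\infty(P)},\qquad \bar f=\int_{Q_0}f.$$

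We use the extension argument for perforated domains (Cioranescu & Saint Jean Paulin, 1979). Let $U_k=\{|x-x_k|<h/2\}$ and $O_k=\{|x-x_k|\le0.4h\}$. The shell $U_k\setminus O_k$ is connected because $p\ge2$. Subtract the mean of $f$ on the shell, apply a Sobolev extension operator and the shell's Poincaré inequality, and add the mean back. This extends $f$ from the shell to $\tilde f\in H^1(U_k)$ with

$$\int_{U_k}|\nabla\tilde f|^2\le C\int_{U_k\setminus O_k}|\nabla f|^2.$$

By scaling, $C$ does not depend on $h$. Set $\tilde f=f$ elsewhere in $Q$. Since $w\ge s$ outside the $O_k$, we have $s\int_Q|\nabla\tilde f|^2\le CE$.

The box $Q_0$ has half the volume of $Q$, and $\bar f$ is the mean of both $f$ and $\tilde f$ on $Q_0$. The Poincaré inequalities of these two boxes therefore give

$$\int_{Q_0}(f-\bar f)^2\le CE,\qquad s\int_Q(\tilde f-\bar f)^2\le CE.$$

Next, $f-\tilde f\in H_0^1(U_k)$ and $w\ge s\delta/2$. By Friedrichs' inequality,

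$$s\int_{Q_1}(f-\tilde f)^2\le Csh^2\sum_k\int_{U_k}\big(|\nabla f|^2+|\nabla\tilde f|^2\big)\le C\frac{h^2}\delta E.$$

Combining these bounds with $|f-\bar f|\le2S$, and using $w\le s$ on $Q_1$, we obtain

$$\mathbb V_P[f]\le\int_{Q_0}(f-\bar f)^2+s\int_{Q_1}(f-\bar f)^2\le C\min\{E,S^2\}+C\min\Big\{\frac{h^2E}\delta,\ sS^2\Big\}.$$

The inequality $\min\{a,b\}\le a^\alpha b^{1-\alpha}$ proves item 4. □

## E Proof of the Lower Bound

Throughout this appendix, the hypotheses of Thm. 2 hold, so $\Gamma=C_\alpha R^{-2\alpha}\ge1$. Constants may also depend on $L$.

**Lemma 5.** *Partition $\{1,\dots,K\}$ into $I_0,I_1,\dots,I_q$. Suppose $I_0$ has total weight at least $\Lambda_0>0$. Suppose each other block has total weight at least $\Lambda_1$ and total sample size at most $N$. If $m^p\le N$, there is an $(R,L)$-class with at most $2^{qm^p}$ elements for which the minimax risk in Thm. 2 is at least*

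$$cR^2\Lambda_0\,q\Lambda_1\,r_N(m^p).$$

*Proof.*

**Step 1: parameters.** Put $z=m^p$, $h=1/m$ and $r=r_N(z)$. Choose

$$s=\frac{Nr^2}{h^4z},\qquad\delta=\frac{h^2z}{Nr}.$$

The second entry of Eq. (2) gives $s\le1$. Since $\Gamma\ge1$ and $z\le N$, the calculation for Eq. (7) gives $\delta\le1$. Furthermore,

$$s\delta h^2=r,\qquad Ns\delta^2h^p=1,\qquad\Big(\frac{h^2}\delta\Big)^\alpha s^{1-\alpha}=\frac{Nr^{2-\alpha}}{zh^{4(1-\alpha)}}\le\Gamma.\tag{11}$$

Apply Lem. 3 with these values and a small $\kappa$ depending only on $(p,L)$.

**Step 2: hypotheses and their barycenters.** Let $\tau=(\sigma^1,\dots,\sigma^q)\in\{0,1\}^{qz}$. Set $F_i=F_{\sigma^l}$ for $i\in I_l$ with $l\ge1$, and $F_i=\mathrm{id}$ for $i\in I_0$. Define

$$\nu_i^\tau=F_i\sharp P,\qquad G=\sum_i\lambda_iF_i,\qquad T_i^\tau=G\circ F_i^{-1}.$$

Each $T_i^\tau$ is cellwise radial and fixes $0$. It and its inverse have Lipschitz constants at most $(1+C\kappa)/(1-C\kappa)\le L\wedge2$. Also,

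$$\sum_i\lambda_i(T_i^\tau)^{-1}=G\circ G^{-1}=\mathrm{id}.$$

So the tuples $T^\tau$ form an $(R,L)$-class.

To identify the barycenter, let $\pi_i$ couple $\nu_i^\tau$ with any $\mu$ of finite second moment. Form $u_i$ and $D_i$ from $T^\tau$ as in Appendix A. By Eq. (5),

$$\sum_i\lambda_i\int\tfrac12|x-y|^2d\pi_i=\sum_i\lambda_i\int\big(\tfrac12|x|^2-u_i\big)d\nu_i^\tau+\sum_i\lambda_i\int D_i\,d\pi_i.$$

The last sum is nonnegative, and it vanishes exactly when each $\pi_i$ lies on the graph of $T_i^\tau$. This is achievable, because $T_i^\tau\sharp\nu_i^\tau=G\sharp P$ for all $i$. Thus $\bar\nu=G\sharp P$ and $T_{\nu^\tau}=T^\tau$.

**Step 3: separation.** Write $\|T\|_P^2=\sum_i\lambda_i\int|T_i|^2dP$. Let $T=T^\tau$, and use primes for the objects of a second hypothesis $\tau'$. Since $(T_i')^{-1}$ is $2$-Lipschitz,

$$|F_i-F_i'|\le2|T_i'\circ F_i-G'|\le2|(T_i'-T_i)\circ F_i|+2|G-G'|.$$

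Square, integrate against $P$, and sum with weights $\lambda_i$. Using $\nu_i^\tau\le2P$, and $T_i=G$, $T_i'=G'$ for $i\in I_0$, we get

$$\sum_i\lambda_i\int|F_i-F_i'|^2dP\le\Big(16+\frac8{\Lambda_0}\Big)\|T-T'\|_P^2.$$

By Lem. 3(3) and Eq. (11),

$$\|T^\tau-T^{\tau'}\|_P^2\ge c\Lambda_0\Lambda_1\frac rz\,\mathrm{Ham}(\tau,\tau').\tag{12}$$

**Step 4: testing.** Flipping one bit of $\tau$ changes the laws of at most $N$ observations. The squared Hellinger distance is subadditive over products. By Lem. 3(2) and Eq. (11), neighboring sample laws therefore satisfy $\mathrm{Hel}^2\le C\kappa^2\le1/4$. Their total variation distance is at most $1/2$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Thm. 2.12) gives $\max_\tau\mathbb E_\tau\mathrm{Ham}(\hat\tau,\tau)\ge qz/4$ for every estimator $\hat\tau$. Given $\hat T$, let $\hat\tau$ minimize $\|\hat T-T^\tau\|_P$. Then

$$\|T^{\hat\tau}-T^\tau\|_P^2\le4\|\hat T-T^\tau\|_P^2\le8\|\hat T-T^\tau\|_{\nu^\tau}^2.$$

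By Eq. (12), the maximal risk is at least $c\Lambda_0q\Lambda_1r$.

**Step 5: scaling.** By Lem. 3(4) and Eq. (11), all marginals satisfy Def. 1 with a constant $C_2\Gamma$. Dilate space by $\ell R$, with $\ell\le p^{-1/2}$, and conjugate the maps by this dilation. The supports then lie in $B_R$, Def. 2 is preserved, and the risk is multiplied by $\ell^2R^2$.

The Poincaré constant becomes $C_2\Gamma(\ell R)^{2\alpha}=C_2\ell^{2\alpha}C_\alpha$. For $\alpha>0$, choose $\ell$ so that $C_2\ell^{2\alpha}\le1$. For $\alpha=0$, membership in $\mathcal Q$ is automatic because $C_0\ge1$. □

*Proof of Thm. 2.* Eq. (2) shows that:

- $r_N(z)/z$ is nonincreasing in $z$;
- $r_N(z)$ is decreasing in $N$, and $r_{tN}(z)\ge r_N(z)/t$ for $t\ge1$;
- for $z\le1$, $r_N(z)=r_{N/z}(1)$, which is increasing in $z$.

In particular, for $z\ge1$ and $m=\lfloor z^{1/p}\rfloor$,

$$r_N(m^p)\ge2^{-p}r_N(z).\tag{13}$$

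*Balanced design, $H\ge K$.* Here $\psi=r_n(z)$ for some $z\in[1,d]$. Apply Lem. 5 with $q=\lfloor K/2\rfloor$ singleton blocks, $N=n$ and $m=\lfloor z^{1/p}\rfloor$. We may take $\Lambda_0=1/2$ and $q\Lambda_1\ge1/3$. Since $qm^p\le H$, the class has at most $e^H$ elements. Eq. (13) gives the claim.

*Balanced design, $H<K$.* Here $\psi=r_{\tilde n/H}(1)$. Take $m=1$ and $q=\lfloor H\rfloor\wedge\lfloor K/2\rfloor$, so that $H/3\le q\le H$. Use $q$ blocks of size $g=\lfloor\lfloor K/2\rfloor/q\rfloor$. We may take $\Lambda_0=1/2$, $q\Lambda_1\ge1/6$ and $N=gn\le3\tilde n/(2H)$. Thus $r_N(1)\ge2\psi/3$, and Lem. 5 gives the claim.

*General design.* Let $\psi=r_n(z)$ with $z\le d$. Put $m=\lfloor(z\vee1)^{1/p}\rfloor$, so that $m^p\le H\wedge\tilde n$. Take $q=1$, $N=\tilde n$ and $I_1=\{i\}$, where $i$ minimizes $n_i/\lambda_i$. Then $n_i\le N$, we may take $\Lambda_0=\Lambda_1=\min_l\lambda_l$, and

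$$r_{\tilde n}(m^p)\ge2^{-p}r_{\tilde n}(z)\ge2^{-p}\psi/K.$$

Lem. 5 completes the proof. □
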